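\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Direct Proof of the Nagao--Sasamoto Formula
for the Totally Asymmetric Simple Exclusion Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ particles of the totally asymmetric simple exclusion
process on $\mathbb{Z}$, hopping at rate one from arbitrary fixed sites.
Nagao and Sasamoto expressed the probability that the leftmost particle
has made at least $M$ hops as an $N$-fold integral of random matrix
type, continued analytically in $M$ when $M$ is small. We give a short,
self-contained proof for all $M$. The integral is an $N\times N$
determinant, and one relation between consecutive rows shows that this
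determinant solves the backward equation. The proof needs neither the
Green function nor a summation over configurations.
\end{abstract}

\noindent
[Keywords: exclusion process, random matrices, backward equation]

\bigskip

The totally asymmetric simple exclusion process (TASEP) is a basic model
of transport far from equilibrium. Particles on $\mathbb{Z}$ attempt
independently, at rate one, to hop one site to the right, and an attempt
fails if that site is occupied. Much of what is known about its
fluctuations comes from exact formulas at finite time.

Johansson \cite{Joh00} found such a formula for particles that start on
consecutive sites: the time at which a given particle makes its $M$-th
hop has the law of the largest eigenvalue in a Laguerre unitary
ensemble. Nagao and Sasamoto \cite[Theorem 4]{NS} extended it to
arbitrary initial positions of $N$ particles. In their formula one of
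the two Vandermonde factors of the ensemble is replaced by a determinant
that records the initial condition. They start from Sch\"utz's formula
for the Green function \cite{Sch} and sum it over the final positions.
They then transform the resulting determinant by an identity for
$N(N+1)/2$ nested integrals, which takes two inductions to prove. Small
values of $M$ are discussed separately by means of incomplete Gamma
functions.

R\'akos and Sch\"utz \cite{RS} independently treated consecutive initial
sites, using integration by parts in place of the nested integrals.
Johansson \cite{Joh10} made analogous computations for the Gaussian and
Meixner ensembles with Andr\'eief's identity. The shortest earlier route
to the formula that we know is obtained by adapting these arguments. It
has three stages: one proves Sch\"utz's formula (see also \cite{MQ}),
carries out $N$ successive summations, and converts the resulting
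determinant into an integral. Summation of Sch\"utz's formula is also
how such determinants are obtained in recent work, for example in
\cite{LT}.

In this paper, we prove the formula of Nagao and Sasamoto in full
without the first two stages. We check directly that the last
determinant solves the backward equation of TASEP. This takes only a few
lines, because a blocked hop produces two equal rows, and at time zero
the matrix either has a zero row or is triangular. The determinant is
entire in $M$, so small $M$ needs no separate argument. The scaling
limit that is derived in \cite{NS} as an application of the formula is
not considered here.

The tools are not new. The functions $F_n$ below, their relations, and
the treatment of exclusion by a vanishing determinant are due to
Sch\"utz \cite{Sch}. The closest argument to ours is that of Warren
\cite[Proposition 8]{War}, who uses equal rows to check the backward
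equation for the transition density of reflected Brownian motions. Nica,
Quastel and Remenik \cite{NQR} verify a distribution function of TASEP
through the backward equation; theirs is a Fredholm determinant and
requires a longer computation. What we add is the observation that this
method applies at once to the finite determinant behind the integral
formula.

\medskip

Let $x_1(t)<\cdots<x_N(t)$ be the positions of the particles, and let
$\mathbb{P}_y$ and $\mathbb{E}_y$ refer to the process started from the
integer sites $y_1<\cdots<y_N$. We call particle $j$ \emph{blocked} in
$y$ if $j<N$ and $y_{j+1}=y_j+1$. The generator of the process is
\begin{equation}
 (Lg)(y)=\sum_{j\ \text{not blocked}}\bigl[g(y+e_j)-g(y)\bigr],
\end{equation}
where $e_j$ is the $j$-th unit vector. It has norm at most $2N$ on
bounded functions, so for bounded $g$
\begin{equation}
\label{semigroup}
 \mathbb{E}_y\,g(x(t))=({\rm e}^{tL}g)(y)
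 =\sum_{r=0}^{\infty}\frac{t^r}{r!}(L^rg)(y).
\end{equation}

For $n,r\in\mathbb{Z}$, let $c_n(r)$ be the coefficient of $w^r$ in the
power series of $(1-w)^{-n}$. Thus $c_n(r)=n(n+1)\cdots(n+r-1)/r!$ for
$r\geq0$, and $c_n(r)=0$ for $r<0$. The functions used in \cite{Sch,NS}
are
\begin{equation}
\label{F}
 F_n(m;t)=\sum_{r=0}^{\infty}c_n(r)\,p(m+r;t),\qquad
 p(m;t)=\frac{{\rm e}^{-t}\,t^m}{\Gamma(m+1)},
\end{equation}
where we allow $m\in\mathbb{C}$ and take $t>0$. As $r\to\infty$,
$c_n(r)$ grows at most polynomially, while $1/\Gamma(m+r+1)$ decays
factorially, locally uniformly in $m$. Hence $F_n(m;t)$ is $t^m$ times
an entire function of $(m,t)$. If $m$ is an integer, the terms with
$m+r<0$ vanish, so that $F_n(m;t)$ is itself entire in $t$, with
\begin{equation}
\label{F0}
 F_n(m;0)=c_n(-m)\qquad(m\in\mathbb{Z}).
\end{equation}
For every $m$ we have
\begin{equation}
\label{dF}
 \partial_tF_n(m;t)=F_n(m-1;t)-F_n(m;t)=F_{n-1}(m-1;t).
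\end{equation}
The first equality follows from $\partial_tp(m;t)=p(m-1;t)-p(m;t)$, and
the second from $c_n(r)-c_n(r-1)=c_{n-1}(r)$.

We shall identify both sides of the Nagao--Sasamoto formula with
\begin{equation}
\label{D}
 D_a(y;t)=\det\bigl[F_{k-j+1}(a-y_j+k-1;t)\bigr]_{j,k=1}^N
\end{equation}
at $a=y_1+M$. We begin with the probability. The following statement is
Corollary 2 of \cite{NS}, which we prove here from the generator alone.

\begin{proposition}
\label{prob}
For all integers $a$ and $y_1<\cdots<y_N$, and all $t\geq0$,
\begin{equation}
 \mathbb{P}_y[x_1(t)\geq a]=D_a(y;t).
\end{equation}
\end{proposition}

\noindent
{\bf Proof.}
The $j$-th row in (\ref{D}) is $R_j(y_j)$, where
\[
 R_j(z)=\bigl(F_{k-j+1}(a-z+k-1;t)\bigr)_{k=1}^N .
\]
In this notation (\ref{dF}) reads
\begin{equation}
\label{rows}
 \partial_tR_j(z)=R_j(z+1)-R_j(z)=R_{j+1}(z+1).
\end{equation}
Differentiate the determinant one row at a time. By the first equality
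in (\ref{rows}), row $j$ contributes $D_a(y+e_j;t)-D_a(y;t)$. If
particle $j$ is blocked, the second equality shows that the
differentiated row equals row $j+1$, so this contribution is zero.
Therefore
\begin{equation}
\label{backward}
 \partial_tD_a=LD_a .
\end{equation}

By (\ref{F0}), the $(j,k)$ entry at $t=0$ is the coefficient of
$w^{\,y_j-a-k+1}$ in $(1-w)^{j-k-1}$. If $y_1<a$, the exponent of $w$ is
negative throughout the first row, and that row vanishes. If
$y_1\geq a$, then $y_j\geq a+j-1$, so the exponent of $w$ is at least
$j-k$. The entries with $k<j$ are then $0$, because $(1-w)^{j-k-1}$ is a
polynomial of smaller degree. The diagonal entries are $1$, because
$(1-w)^{-1}=1+w+w^2+\cdots$. Thus $D_a(y;0)=\chi(y)$, where $\chi$ is
the indicator function of $\{y_1\geq a\}$.

Since $L$ is a finite sum, it commutes with $\partial_t$, and
(\ref{backward}) gives $\partial_t^rD_a(y;0)=(L^r\chi)(y)$ for all $r$.
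The Taylor series of the entire function $D_a(y;\cdot)$ is therefore the
series (\ref{semigroup}) with $g=\chi$.
\qed

\medskip

We turn to the integral. The computation is that of
\cite[Section II\,B]{RS} and \cite[Proposition 2.3]{Joh10}, carried out
for general $y$ and complex $a$. It uses Andr\'eief's identity
\cite{And}: for integrable $g_j$ and continuous $h_k$ on $[0,t]$,
\begin{equation}
\label{andreief}
 \det\Bigl[\int_0^tg_j(s)h_k(s)\,{\rm d}s\Bigr]
 =\frac1{N!}\int_{[0,t]^N}\det[g_j(s_l)]\,\det[h_k(s_l)]\,
 {\rm d}s_1\cdots{\rm d}s_N,
\end{equation}
with all indices running from $1$ to $N$. Indeed, expanding both
determinants turns the integral on the right into
$\sum_{\sigma,\tau}{\rm sgn}(\sigma\tau)\prod_l\int_0^t
g_{\sigma(l)}h_{\tau(l)}\,{\rm d}s$, and for each of the $N!$
permutations $\sigma$ the sum over $\tau$ is the left hand side.

\begin{lemma}
\label{integral}
Let $y_1<\cdots<y_N$, $t>0$, and $a\in\mathbb{C}$ with
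${\rm Re}\,a>y_N$. Then
\begin{align}
\label{Dint}
 D_a(y;t)&=\frac1{\prod_{j=1}^Nj!}\int_{[0,t]^N}
 \prod_{1\leq j<k\leq N}(s_j-s_k)\notag\\
 &\qquad\times\det\bigl[F_{1-j}(a-y_j-1;s_k)\bigr]_{j,k=1}^N\,
 {\rm d}s_1\cdots{\rm d}s_N,
\end{align}
and the integral converges absolutely.
\end{lemma}

\noindent
{\bf Proof.}
Fix $j,k$ and put $m=a-y_j$, so that ${\rm Re}\,m>0$. By (\ref{dF}), the
$i$-th derivative in $s$ of $F_{k-j+1}(m+k-1;s)$ is
$F_{k-j+1-i}(m+k-1-i;s)$, which is $O(s^{{\rm Re}\,m+k-1-i})$ as
$s\downarrow0$. It tends to zero for $i<k$ and is integrable on $(0,t)$
for $i=k$. Taylor's formula with integral remainder gives
\begin{equation}
 F_{k-j+1}(m+k-1;t)
 =\int_0^tF_{1-j}(m-1;s)\,\frac{(t-s)^{k-1}}{(k-1)!}\,{\rm d}s .
\end{equation}
Now apply (\ref{andreief}) with $g_j(s)=F_{1-j}(a-y_j-1;s)$ and
$h_k(s)=(t-s)^{k-1}/(k-1)!$. The Vandermonde determinant
$\det[h_k(s_l)]$ equals $\prod_{j<k}(s_j-s_k)/\prod_{j=1}^{N-1}j!$, and
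(\ref{Dint}) follows.
\qed

\medskip

Together these two statements give the theorem of Nagao and Sasamoto.

\begin{theorem}
\label{thm}
Let $N\geq1$, let $y_1<\cdots<y_N$ and $M$ be integers, and let $t>0$.
Then
\begin{align}
\label{main}
 &\mathbb{P}_y[x_1(t)\geq y_1+M]\notag\\
 &\quad=\frac1{\prod_{j=1}^Nj!}\int_{[0,t]^N}
 \prod_{1\leq j<k\leq N}(t_k-t_j)\,f(t_N,\ldots,t_1)\,
 {\rm d}t_1\cdots{\rm d}t_N,
\end{align}
where
\begin{equation}
\label{f}
 f(t_N,\ldots,t_1)
 =\det\bigl[F_{1-j}(y_1-y_j+M-1;t_{N-k+1})\bigr]_{j,k=1}^N .
\end{equation}
The integral converges absolutely for complex $M$ with
${\rm Re}\,M>y_N-y_1$ and extends to an entire function of $M$. For
$M\leq y_N-y_1$, the right hand side of (\ref{main}) denotes the value
of this extension.
\end{theorem}

\noindent
{\bf Proof.}
Take $a=y_1+M$ and $s_k=t_{N-k+1}$ in Lemma \ref{integral}. This shows
that the right hand side of (\ref{main}) converges absolutely and equals
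$D_{y_1+M}(y;t)$ in the half-plane ${\rm Re}\,M>y_N-y_1$. Every entry of
this determinant is entire in $M$, so the determinant is the required
extension. By Proposition \ref{prob}, its value at each integer $M$ is
the left hand side of (\ref{main}).
\qed

\medskip

The continuation cannot be dropped from the statement. For $N=2$,
$y=(0,1)$ and $M=1$, the two rows in (\ref{f}) are proportional, so the
integral taken literally is zero. The continued value is
\[
 D_1(y;t)=(1-{\rm e}^{-t})^2-{\rm e}^{-t}(t-1+{\rm e}^{-t})
 =1-(1+t){\rm e}^{-t},
\]
which is the probability that the two particles have hopped, one after
the other, by time $t$.

Johansson's formula is the case of consecutive initial sites and
$M\geq N$. Row $j$ of (\ref{f}) is then formed from $F_{1-j}(M-j;s)$,
which by (\ref{F}) is $p(M-j;s)$ plus a linear combination of the
$p(M-i;s)$ with $1\leq i<j$. Row operations reduce $f$ to
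$\det[p(M-j;t_{N-k+1})]$. This contains a second Vandermonde factor, and
the probability in (\ref{main}) becomes
\begin{equation}
 \frac1{\prod_{j=1}^Nj!\,(M-j)!}\int_{[0,t]^N}
 \prod_{1\leq j<k\leq N}(t_k-t_j)^2
 \prod_{j=1}^Nt_j^{M-N}{\rm e}^{-t_j}\,{\rm d}t_j .
\end{equation}

Although the Green function was not used, it can be recovered by the
same argument. For integers $X_1\leq\cdots\leq X_N$ one has (compare
\cite[Proposition 1]{NS})
\begin{equation}
\label{joint}
 \mathbb{P}_y[x_k(t)\geq X_k\text{ for all }k]
 =\det\bigl[F_{k-j+1}(X_k-y_j;t)\bigr]_{j,k=1}^N .
\end{equation}
The rows still satisfy (\ref{rows}), so only the value at $t=0$ needs
checking. If $y_i<X_i$ for some $i$, the entries with $j\leq i\leq k$
vanish, and the first $i$ rows are linearly dependent. Otherwise
$y_j-X_k\geq y_j-y_k\geq j-k$ for $k\leq j$, and the matrix is
triangular with unit diagonal as before. This proves (\ref{joint}). For
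strictly increasing $X$, take the difference of (\ref{joint}) between
$X_k$ and $X_k+1$ in each variable. By (\ref{dF}) the result is
Sch\"utz's formula $\mathbb{P}_y[x(t)=X]=\det[F_{k-j}(X_k-y_j;t)]$.

In summary, the Nagao--Sasamoto formula for $N$ particles rests on the
relation (\ref{rows}). Its first equality describes a particle that hops
freely, and its second removes exactly the hops that exclusion forbids.
The determinant built from these rows is therefore the tail probability
of the leftmost particle, and the formulas of Taylor and Andr\'eief turn
it into the modified random matrix integral.

\end{document}
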